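# A SHORT PROOF OF FINITE TERMINATION FOR PIECEWISE LINEAR SYSTEMS OF STIELTJES TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models of wetting and drying lead to systems of $n$ equations of the form $\max\{\mathbf 0,\mathbf x\}+T\mathbf x=\mathbf b$. A theorem of Brugnano and Casulli states that a Newton-type iteration solves such a system exactly in at most $n+1$ steps when $T$ is a Stieltjes matrix. It also covers irreducible singular matrices of the same type, under positivity conditions on $\mathbf b$ and on the initial guess. Here the theorem is derived from one comparison lemma, which is proved directly from the definition of a Stieltjes matrix. The lemma gives the existence of the iterates, their monotonicity, the iteration count, and the uniqueness of the solution. In the nonsingular case it also excludes an $(n+2)$nd step, which the earlier argument leaves possible. For irreducible $T$ and $n\ge2$, the bound $n+1$ is shown to be attained.

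**Key words.** piecewise linear systems, Newton-type methods, finite termination, Stieltjes matrices, comparison principle.

**AMS subject classifications.** 65H10, 90C33, 90C53.

## 1. Introduction.

In *free-surface hydrodynamics*, a semi-implicit scheme can keep water depths nonnegative by treating the depth in each cell as the positive part of an unknown. Each time step then leads to a system

$$\max\{\mathbf 0,\mathbf x\}+T\mathbf x=\mathbf b, \tag{1.1}$$

where $\mathbf b\in\mathbb R^n$ is given, and maxima and inequalities are understood componentwise. Recall that a *Stieltjes matrix* is a symmetric positive definite matrix with nonpositive off-diagonal entries or, equivalently, a symmetric nonsingular M-matrix. Following Brugnano and Casulli [4], the symmetric $n\times n$ matrix $T$ is assumed to have one of two properties:

**T1:** $T$ is a Stieltjes matrix, or

**T2:** the null space of $T$ is spanned by a vector $\mathbf v>0$, and $T+D$ is a Stieltjes matrix for every nonzero diagonal matrix $D\ge0$.

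Irreducibility, which is also assumed in [4], will be needed only in Section 3.

The main result of Reference [4] is that a Newton-type iteration reaches an exact solution of (1.1) in at most $n+1$ steps. Under **T2** it requires that $\mathbf v^\top\mathbf b>0$ and that the initial guess have a positive entry. The proof uses a lemma on the positivity of inverse matrices, an induction showing that the iterates exist, and a sign analysis showing that they decrease. Uniqueness is obtained by a further argument in four cases.

This line of proof has been adapted to flows in porous media [5], to obstacle problems with a prescribed starting point [6], and to absolute value equations [12]. The closest work to the present one is that of Guo [7], who sharpened the count in [12]. He also pointed out [7, Remark 2] that under **T1** the argument of [4] yields $n+2$ steps rather than $n+1$, and he left open whether the additional step can occur. The bound $n+1$ is known under certain norm restrictions on the matrix (see [11]). Positive definiteness alone does not ensure convergence [1].

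The proof given below uses classical ingredients. The decrease of Newton iterates for convex maps with inverse-nonnegative Jacobians is treated in [10, Section 13.3], and it also underlies the analysis of active set methods [8] and of policy iteration [3]. Testing an inequality with a positive part is the usual proof of the weak maximum principle (see, *e.g.*, [9]). Multiplying by $\mathbf v^\top$ and counting the positive entries of the iterates are both taken from [4].

The simplification comes from comparing an iterate with *every* vector that satisfies its linearized inequality, instead of with the next iterate only. One lemma then replaces the separate arguments of [4], with no use of inverse matrices or of sign cases. Applied to the first and the last iterate, it also gives the full bound $n+1$.

Section 2 contains the complete proof. Section 3, on which the proof does not depend, provides test problems that attain the bound. Section 4 summarizes the results.

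## 2. The Newton-type iteration.

Let $P(\mathbf x)$ be the diagonal matrix whose $i$th diagonal entry is $1$ if $x_i>0$ and $0$ otherwise. Since $P(\mathbf x)\mathbf x=\max\{\mathbf 0,\mathbf x\}$, system (1.1) is the *piecewise linear system*

$$[P(\mathbf x)+T]\,\mathbf x=\mathbf b. \tag{2.1}$$

Given $\mathbf x^0$, the iteration of [4] is

$$(P^k+T)\,\mathbf x^{k+1}=\mathbf b,\qquad P^k=P(\mathbf x^k),\qquad k=0,1,2,\dots, \tag{2.2}$$

so that $\mathbf x^k$ is the result of $k$ iterations. Because $\max\{0,t\}$ is the larger of $0\cdot t$ and $1\cdot t$, one has

$$[P(\mathbf x)+T]\,\mathbf y\le[P(\mathbf y)+T]\,\mathbf y\qquad\text{for all }\mathbf x,\mathbf y. \tag{2.3}$$

**LEMMA 2.1.** *Let $T$ satisfy* **T1***, or* **T2** *with $\mathbf v^\top\mathbf b>0$. If $[P(\mathbf x)+T]\,\mathbf x\ge\mathbf b$, then $P(\mathbf x)+T$ is a Stieltjes matrix and, for every $\mathbf y$,*

$$[P(\mathbf x)+T]\,\mathbf y\le\mathbf b\quad\Longrightarrow\quad\mathbf y\le\mathbf x.$$

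*Proof.* Set $A=P(\mathbf x)+T$. Under **T2** one has $\mathbf v^\top P(\mathbf x)\mathbf x=\mathbf v^\top A\mathbf x\ge\mathbf v^\top\mathbf b>0$, so that $P(\mathbf x)\ne0$. Hence $A$ is a Stieltjes matrix in both cases.

Now let $A\mathbf y\le\mathbf b$, and set $\mathbf z=\mathbf y-\mathbf x$ and $\mathbf w=\max\{\mathbf 0,\mathbf z\}$. The vectors $\mathbf w$ and $\mathbf w-\mathbf z$ are nonnegative and have disjoint supports. Thus $\mathbf w^\top A(\mathbf w-\mathbf z)$ involves only off-diagonal entries of $A$, and is nonpositive. Since $A\mathbf z\le0$, it follows that

$$\mathbf w^\top A\mathbf w\le\mathbf w^\top A\mathbf z\le0. \tag{2.4}$$

Positive definiteness gives $\mathbf w=\mathbf 0$, that is, $\mathbf y\le\mathbf x$. ∎

The finite termination theorem of [4] can now be proved.

**THEOREM 2.2.** *Let $T$ satisfy* **T1***, or* **T2** *with $\mathbf v^\top\mathbf b>0$ and $P^0\ne0$. Then the iterates (2.2) are well defined, $\mathbf x^1\ge\mathbf x^2\ge\cdots$, and an exact solution of (2.1) is reached in at most $n+1$ iterations.*

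*Proof.* The matrix $P^0+T$ is a Stieltjes matrix, so $\mathbf x^1$ is defined. Whenever $\mathbf x^k$ is defined, with $k\ge1$, inequality (2.3) gives

$$(P^k+T)\,\mathbf x^k\ge(P^{k-1}+T)\,\mathbf x^k=\mathbf b.$$

Lemma 2.1 therefore applies to $\mathbf x=\mathbf x^k$, and shows that $\mathbf x^{k+1}$ is defined and that $\mathbf x^{k+1}\le\mathbf x^k$. In particular, $P^1\ge P^2\ge\cdots$.

If $P^{k+1}=P^k$ for some $k\in\{1,\dots,n\}$, then $\mathbf x^{k+1}$ solves (2.1) and all later iterates coincide with it. Otherwise each of these $n$ steps removes a unit entry from the diagonal, which forces $P^1=I$ and $P^{n+1}=0$, that is, $\mathbf x^1>0\ge\mathbf x^{n+1}$. But then

$$(P^{n+1}+T)\,\mathbf x^1=T\mathbf x^1\le(P^0+T)\,\mathbf x^1=\mathbf b,$$

and Lemma 2.1 gives $\mathbf x^1\le\mathbf x^{n+1}$, a contradiction. ∎

The existence and uniqueness theorem of [4] follows at once.

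**COROLLARY 2.3.** *Let $T$ satisfy* **T1***, or* **T2** *with $\mathbf v^\top\mathbf b>0$. Then (2.1) has exactly one solution.*

*Proof.* Theorem 2.2, with any $\mathbf x^0>0$, provides a solution. If $\mathbf x$ and $\mathbf y$ are solutions, then $[P(\mathbf x)+T]\,\mathbf y\le\mathbf b$ by (2.3), so $\mathbf y\le\mathbf x$ by Lemma 2.1. Exchanging the two vectors gives $\mathbf x=\mathbf y$. ∎

**REMARK 1.** *The case $P^1=I$, $P^{n+1}=0$ is the hypothetical worst case of [4, Remark 2], and it is the source of the count $n+2$ in [7]. The proof shows that it never occurs. Thus the stopping test $P^{k+1}=P^k$ is met after at most $n+1$ linear solves.*

**REMARK 2.** *The proof also lowers the bound $n+2$ of [7, Theorem 13] to $n+1$. That result concerns the generalized Newton method for $B\mathbf y-|\mathbf y|=\mathbf c$, where $B-I$ is a nonsingular, possibly nonsymmetric, M-matrix. With $\mathbf x=-\mathbf y$, $T=(B-I)/2$ and $\mathbf b=-\mathbf c/2$, the method is (2.2), except that $P(\mathbf x)$ has diagonal entry $1/2$ where $x_i=0$.*

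*Inequality (2.3) is unchanged. The implication in Lemma 2.1 also holds, because a nonsingular M-matrix plus a nonnegative diagonal matrix has a nonnegative inverse [2, Chapter 6]. Hence the iterates again decrease for $k\ge1$. If such an $\mathbf x^{k+1}$ is not a solution, then $(P^{k+1}-P^k)\mathbf x^{k+1}\ne\mathbf 0$, so that $x_i^k\ge0>x_i^{k+1}$ for some $i$. If this happened for all $k=1,\dots,n$, one would have $\mathbf x^1\ge0>\mathbf x^{n+1}$. The last step of the proof of Theorem 2.2 excludes this.*

## 3. Worst-case tests.

Consider first

$$T=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad\mathbf b=\begin{pmatrix}-31\\13\end{pmatrix},\qquad P^0=I.$$

The iterates are $(-10,1)^\top$, $(-16,-1)^\top$ and $(-49/3,-5/3)^\top$, and only the third is a solution. The following result shows that the same behavior can be produced in any dimension.

**THEOREM 3.1.** *Let $T$ be irreducible and satisfy* **T1***, or* **T2** *with $n\ge2$. Then there are vectors $\mathbf b$ and $\mathbf x^0$, satisfying the assumptions of Theorem 2.2, for which $\mathbf x^n$ is not a solution of (2.1).*

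*Proof.* The argument for (2.4) shows that, for any Stieltjes matrix $A$,

$$A\mathbf z\le0\quad\Longrightarrow\quad\mathbf z\le0. \tag{3.1}$$

Let $N=n$ under **T1** and $N=n-1$ under **T2**. Denote by $\mathbf e_k$ the $k$th unit vector, and by $E_k$ the identity matrix with its first $k$ diagonal entries replaced by zeros.

For $1\le k<N$, set $\mathbf g^k=(E_k+T)^{-1}\mathbf e_k$. By (3.1), $\mathbf g^k\ge0$. If $g_i^k=0$, the $i$th equation of $(E_k+T)\mathbf g^k=\mathbf e_k$ forces $g_j^k=0$ whenever $T_{ij}\ne0$. Irreducibility would then give $\mathbf g^k=\mathbf 0$, which is impossible. Hence $\mathbf g^k>0$.

Define positive numbers $\tau_1,\dots,\tau_N$ and vectors $\mathbf u^1,\dots,\mathbf u^N$ by

$$\tau_1=1,\qquad\tau_{k+1}=\tfrac12\tau_kg_{k+1}^k,\qquad\mathbf u^{k+1}=\mathbf u^k-\tau_k\mathbf g^k,\qquad1\le k<N,$$

$$u_j^1=\sum_{l<j}\tau_lg_j^l-\tau_j,\qquad j=1,\dots,N.$$

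Under **T2**, take the remaining entry $u_n^1$ so large that $u_n^N>0$ and $\mathbf v^\top\mathbf u^1>0$. The vectors $\mathbf u^k$ decrease with $k$, and

$$u_k^k=-\tau_k,\qquad u_j^k\ge\tau_{j-1}g_j^{j-1}-\tau_j=\tau_j>0\quad\text{for }k<j\le N.$$

Consequently, $P(\mathbf u^k)=E_k$ for $k=1,\dots,N$.

Set $\mathbf b=(I+T)\mathbf u^1$. If $(E_{k-1}+T)\mathbf u^k=\mathbf b$, as is the case for $k=1$, then

$$(E_k+T)\,\mathbf u^k=\mathbf b+\tau_k\mathbf e_k,$$

and, when $k<N$, it follows that $(E_k+T)\mathbf u^{k+1}=\mathbf b$. By induction, $\mathbf u^1,\dots,\mathbf u^N$ are the iterates generated from the matrix $I$, and none of them solves (2.1).

Under **T1**, any $\mathbf x^0>0$ now gives $\mathbf x^n=\mathbf u^N$.

Under **T2**, one has $\mathbf v^\top\mathbf b=\mathbf v^\top\mathbf u^1>0$. Choose $\mathbf x^0=\mathbf e_1$. Multiplying $(P^0+T)\mathbf x^1=\mathbf b$ by $\mathbf v^\top$ gives $x_1^1>0$. Moreover,

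$$(P^0+T)(\mathbf u^1-\mathbf x^1)=(P^0-I)\,\mathbf u^1\le0,$$

so that (3.1) gives $x_j^1\ge u_j^1>0$ for $j\ge2$. Thus $P^1=I$, and again $\mathbf x^n=\mathbf u^N$. ∎

## 4. Conclusions.

For matrices satisfying **T1**, or **T2** with $\mathbf v^\top\mathbf b>0$ and $P^0\ne0$, the finite termination theorem of Brugnano and Casulli has been reduced to one elementary comparison lemma.

The lemma is applied three times. For consecutive iterates it gives monotonicity. For the iterates $\mathbf x^1$ and $\mathbf x^{n+1}$ it gives the bound $n+1$. For two solutions it gives uniqueness.

The bound cannot be lowered for any irreducible matrix of either class with $n\ge2$.

## REFERENCES

[1] N. F. Armijo, Y. Bello-Cruz, and G. Haeser, *On the convergence of iterative schemes for solving a piecewise linear system of equations*, arXiv:2206.06945, 2022.

[2] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, Philadelphia, PA, 1994.

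[3] O. Bokanowski, S. Maroso, and H. Zidani, *Some convergence results for Howard's algorithm*, SIAM J. Numer. Anal., 47 (2009), pp. 3001–3026.

[4] L. Brugnano and V. Casulli, *Iterative solution of piecewise linear systems*, SIAM J. Sci. Comput., 30 (2008), pp. 463–472.

[5] L. Brugnano and V. Casulli, *Iterative solution of piecewise linear systems and applications to flows in porous media*, SIAM J. Sci. Comput., 31 (2009), pp. 1858–1873.

[6] L. Brugnano and A. Sestini, *Iterative solution of piecewise linear systems for the numerical solution of obstacle problems*, J. Numer. Anal. Ind. Appl. Math., 6 (2011), pp. 67–82.

[7] C.-H. Guo, *Comments on finite termination of the generalized Newton method for absolute value equations*, arXiv:2401.12407, 2024.

[8] M. Hintermüller, K. Ito, and K. Kunisch, *The primal-dual active set strategy as a semismooth Newton method*, SIAM J. Optim., 13 (2003), pp. 865–888.

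[9] D. Kinderlehrer and G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*, Academic Press, New York, NY, 1980.

[10] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, NY, 1970.

[11] M. Radons and S. M. Rump, *Convergence results for some piecewise linear solvers*, arXiv:2012.02520, 2020.

[12] J. Tang, W. Zheng, C. Chen, D. Yu, and D. Han, *On finite termination of the generalized Newton method for solving absolute value equations*, Comput. Appl. Math., 42 (2023), Paper No. 187.
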